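\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amsthm,amssymb,algorithm,algorithmic}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cO}{\mathcal{O}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{An Exact Minibatch Acceptance Test for Metropolis-Hastings\\ under a Moment Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minibatch Barker test of Seita, Pan, Chen and Canny guarantees acceptance error $\epsilon$ with a batch of order $\sigma^2+\rho^2/\epsilon^2$. Here $\sigma^2$ is the variance of a one-point estimate of the log acceptance ratio $\Delta$, and $\rho$ bounds its standardized third absolute moment. We show that the error can be removed entirely. Given only $\rho$ and a bound $D$ on $|\Delta|$, our test accepts with exactly the Barker probability. It needs no bound on individual log likelihood ratios and no bound on $\sigma$. Its batch size $T$ is typically of order $\sigma^2+\rho^2D$, and $\mE\min(T,n)$ is optimal up to a universal constant for all $n$ at once. Without $D$ no exact test exists, and the optimal mean batch size for error $\epsilon$ has order $\sigma^2+\rho^2\log(1/\epsilon)+\sqrt{\rho\sigma^3/\epsilon}$. For general convex moment conditions, we determine when an exact test exists and what it costs.
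\end{abstract}

\section{INTRODUCTION}

Markov chain Monte Carlo is the standard way to sample a posterior $p(\theta|x_1,\ldots,x_N)$. When $N$ is large, the cost of the Metropolis-Hastings (M-H) method is dominated by the log acceptance ratio $\Delta$, which is a sum over the whole dataset. A minibatch test decides on each proposal from a random subsample instead.

Seita et al.~\cite{seita} let the subsampling noise supply part of the randomness in Barker's rule~\cite{barker}, which accepts with probability $S(\Delta)=(1+e^{-\Delta})^{-1}$. Let $\sigma^2$ be the variance of a one-point estimate of $\Delta$, and let $\rho$ bound its standardized third absolute moment. Their main result (Corollaries 1 and 2 there) bounds the error in the acceptance probability by $(6.4\rho+2)/\sqrt b$, once the batch size $b$ is about $\sigma^2$ or more.\footnote{We read the moments in their bound as standardized, since the $t$-statistic to which it applies is scale invariant.} The guarantee depends only on moments, so it applies to unbounded terms and to data streams. The error is never zero, however, and small acceptance errors can cause large errors in the stationary distribution~\cite{tuna}. The exact tests developed since~\cite{cornish,tuna,mhss} all require a bound on every term of the sum.

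Here we obtain exactness from the moment condition and a bound on $|\Delta|$. We first make an exact Barker decision for clipped data. Occasionally we then audit that decision against one randomly chosen layer of the tails that clipping removed. Our contributions are these:
\begin{itemize}
\item We give a test with \emph{zero error}, given $\rho$ and a bound $D\ge\max(16,\log\rho)$ on $|\Delta|$. For every $n$, its batch size $T$ satisfies
\[
\mE\min(T,n)=O\big(\sigma^2+\rho^2D+(1+\sigma)(\rho n)^{1/3}\big).
\]
Each term is necessary (Theorem~\ref{thm:exact}).
\item Given $\rho$ alone, we reduce the batch size for error $\epsilon$ from order $\sigma^2+\rho^2/\epsilon^2$ to a mean of order $\sigma^2+\rho^2\log(1/\epsilon)+\sqrt{\rho\sigma^3/\epsilon}$, which is optimal (Theorem~\ref{thm:approx}).
\item For general convex moment conditions on the noise, including infinite variance, we give a necessary and sufficient condition for an exact test to exist, and find its optimal cost (Theorem~\ref{thm:orlicz}).
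\end{itemize}

\section{PRELIMINARIES}

An M-H step proposes $\theta'\sim q(\cdot|\theta)$. With prior $p_0$, the log acceptance ratio is
\[
\Delta=\sum_{i=1}^N\log\frac{p(x_i|\theta')}{p(x_i|\theta)}-\psi,
\qquad
\psi=\log\frac{q(\theta'|\theta)p_0(\theta)}{q(\theta|\theta')p_0(\theta')}.
\]
Accepting with probability $S(\Delta)$ gives detailed balance, because $S(\Delta)=e^{\Delta}S(-\Delta)$.

The tests of~\cite{austere,bardenet14} approximate the Metropolis decision by sequential hypothesis testing. Using the noise itself in a Barker test was suggested in~\cite{bardenet17}. Seita et al.~\cite{seita} add a correction variable that turns Gaussian noise into approximately logistic noise.\footnote{Their bound treats this correction as exact. An exact one cannot exist, because the logistic characteristic function $\pi t/\sinh(\pi t)$ decays more slowly than any Gaussian one.}

Exact methods include Scalable M-H~\cite{cornish}, {\sc TunaMH}~\cite{tuna} and MH-SS~\cite{mhss}. If every one-point estimate is bounded by $R$, then {\sc TunaMH} uses order $R^2+R$ points, which is optimal in the worst case. Two-coin implementations of Barker's rule~\cite{twocoin,madm} also work with bounded estimates. Jacob and Thiery~\cite{jacob} proved that, with no assumption on the law of the estimates, no nonconstant function of $\Delta$ has a nonnegative unbiased estimator.

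The closest work on unbounded noise is by Chen et al.~\cite{chen}. They use clipping for log-concave sampling with stochastic oracles, and prove lower bounds under general moment conditions. Their results concern positive error and a known noise scale.

\subsection{NOTATION}

Fix $\theta,\theta'$. For a uniformly drawn data point $x^*$, put
\[
X=N\log\frac{p(x^*|\theta')}{p(x^*|\theta)}-\psi,\qquad \Delta=\mE X,\qquad Z=X-\Delta,\qquad \sigma^2=\mE Z^2 .
\]
As in~\cite{seita}, points are drawn with replacement. We allow the law $P$ of $X$ to be any integrable law, which also covers streams.

A \emph{test} is a randomized procedure that reads independent copies of $X$ one at a time, and accepts or rejects after $T\ge1$ of them. It has \emph{error $\epsilon$} on a class of laws if, for every law in the class, $T<\infty$ almost surely and $|\Pr(\text{accept})-S(\Delta)|\le\epsilon$. It is \emph{exact} if $\epsilon=0$. For $\rho\ge1$ and $1\le D\le\infty$, let
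\[
\cR(\rho,D)=\{P:\ \mE|Z|^3\le\rho\sigma^3<\infty,\ |\Delta|\le D\}.
\]
This class places no bound on $\sigma$, and it is not uniformly integrable.

We write $\wedge$ and $\vee$ for minimum and maximum, and $\delta_x$ for a point mass. The symbols $\lesssim$ and $\gtrsim$ hide universal constants only. To cover infinite variance, define
\[
v=\min\{r\ge1:\ \mE[(Z^2/r)\wedge|Z|]\le1\}.
\]
The expectation is continuous and nonincreasing in $r$, and tends to zero. So $v$ is finite, $v\le1\vee\sigma^2$, and
\begin{equation}\label{eq:v}
\mE[Z^2\wedge r^2]\le\mE[Z^2\wedge r|Z|]\le r\vee v\qquad(r>0).
\end{equation}

\subsection{A WORST-CASE TWO-POINT EXAMPLE}

If $P'\ge\beta P$ as measures, with $0<\beta\le1$, then every test satisfies
\begin{equation}\label{eq:dom}
{\Pr}_P(\text{accept},\,T\le n)\le\beta^{-n}\,{\Pr}_{P'}(\text{accept})\qquad(n\ge0),
\end{equation}
since the event on the left involves only the first $\lfloor n\rfloor$ samples. This shows that $\rho$ alone does not suffice for exactness.

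\begin{lemma}\label{lem:noD}
For every $\rho\ge1$, there is no exact test on $\cR(\rho,\infty)$.
\end{lemma}
\begin{proof}
The class contains $P=\delta_0$ and $P'=(\delta_0+\delta_{-x})/2$. For an exact test the right side of~\eqref{eq:dom} is $2^nS(-x/2)$. Letting $x\to\infty$ shows that the test never accepts under $P$, although $S(0)=1/2$.
\end{proof}

\section{A CLIPPED ACCEPTANCE TEST}

\subsection{EXACT DECISIONS FOR CLIPPED DATA}

Let $X^{c,r}$ be the projection of $X$ onto $[c-r,c+r]$, and let $\Delta^{c,r}=\mE X^{c,r}$. We encode acceptance as $+1$ and rejection as $-1$. Algorithm~\ref{alg:clip} places the Poisson acceptance step of {\sc TunaMH}~\cite{tuna} inside the two-coin loop of~\cite{twocoin}. We set the Poisson rate from a pilot sample, so that the cost depends on the variance rather than the squared range.

\begin{algorithm}[ht]
\caption{{\sc Clip}$(c,r)$.}\label{alg:clip}
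\begin{algorithmic}
\STATE Draw one copy $m$ of $X^{c,r}$ and put $R=2r$. Below, each $Y$ is a fresh copy of $X^{c,r}-m$.
\LOOP
\STATE Set $\lambda=R+{}$(the average of $\lceil R\rceil$ copies of $Y^2$). Draw a uniform sign $s$.
\STATE Draw a Poisson$(2\lambda)$ number of copies of $Y$. Keep each with probability $(\lambda-sY/2)/(2\lambda)$.
\STATE Return $s$ with probability $1\wedge\Big(e^{sm}\prod_{\rm kept}\frac{\lambda+sY_j/2}{\lambda-sY_j/2}\Big)$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:clip}
For every integrable $P$, every $c$ and every $r\ge1$, {\sc Clip}$(c,r)$ accepts with probability exactly $S(\Delta^{c,r})$. Its mean batch size is $\lesssim r+v$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:clip}.\end{proof}

\subsection{ESTIMATING THE SCALE}

The radius must be chosen from the data. Let $\hat\sigma_J^2$ be the average of $J$ independent copies of $(X-X')^2$, where $X'$ is an independent copy of $X$. Its mean is $2\sigma^2$.

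\begin{lemma}\label{lem:scale}
If $P\in\cR(\rho,\infty)$, then $\Pr(\hat\sigma_J<\sigma)\le\exp(-J/(500\rho^2))$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:scale}.\end{proof}

\section{THE TAIL CORRECTION}\label{sec:corr}

A \emph{frame} $F$ consists of a random center $c$ and random radii $1\le r_0<r_1<\cdots\to\infty$, where $(c,r_0,\ldots,r_k)$ is computed from a fixed finite number of samples. Let $\kappa_k$ be that number plus $\mE r_k$. For a sign $s$, define
\[
h_k^s(x)=\big(-s(x-c)-r_k\big)_+\wedge(r_{k+1}-r_k).
\]
This is the part of $x$ that lies in layer $k$ and opposes decision $s$. We have
\begin{equation}\label{eq:layers}
X=X^{c,r_0}+\sum_kh_k^-(X)-\sum_kh_k^+(X).
\end{equation}

Consider the following infinite experiment. Draw a frame, and let $B$ be the output of {\sc Clip}$(c,r_0)$. For each $k$ and $s$, draw a Poisson$(r_{k+1}-r_k)$ number of fresh samples, and mark each with probability $h_k^s(X)/(r_{k+1}-r_k)$. Layer $k$ \emph{vetoes} $s$ if any sample is marked. This is Poisson thinning, as used for instance in~\cite{cornish}. Let $K_s\le\infty$ be the first layer that vetoes $s$. Then
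\[
\Pr(B=s,\,K_s=\infty\mid F)=S(s\Delta^{c,r_0})\exp\Big(-\sum_k\mE[h_k^s(X)\mid F]\Big).
\]
By~\eqref{eq:layers}, the values for $s=+1$ and $s=-1$ have ratio $e^\Delta$, \emph{whatever the frame is}. Put
\[
a_s=\Pr(B=s),\qquad d_{s,k}=\Pr(B=s,\,K_s=k).
\]
Averaging over the frame gives
\begin{equation}\label{eq:odds}
a_+-\sum_kd_{+,k}=e^{\Delta}\Big(a_--\sum_kd_{-,k}\Big).
\end{equation}

We cannot run infinitely many layers. Nor can we bound the veto probabilities of the frame in hand, because that frame may have badly misjudged the location or the scale. But $a_s$ and $d_{s,k}$ are averages over frames, and their ratio can be bounded in advance. Each is also the bias of a coin that we can toss in finite time, using a fresh frame. For the $d_{s,k}$-coin we run layers $0,\ldots,k$ first, and call {\sc Clip} only if $K_s=k$.

We therefore select one layer at random, as in debiasing~\cite{rhee}, and amplify its effect with a Bernoulli factory. The next lemma is a standard consequence of~\cite{huber,nacu}.

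\begin{lemma}\label{lem:factory}
Let $0<w\le1/4$ be known. From coins with unknown biases $a>0$ and $d\le wa$, one can toss a coin with bias $d/(3wa)$. On average this takes at most $76/a$ tosses of the first coin and $500/(wa)$ tosses of the second.
\end{lemma}
\begin{proof}See Appendix~\ref{app:factory}.\end{proof}

\begin{algorithm}[ht]
\caption{The audited test.}\label{alg:audit}
\begin{algorithmic}
\STATE {\bfseries Input:} a rule for drawing frames, and weights $w_k>0$ with $\sum_kw_k\le1/4$.
\LOOP
\STATE Draw a fresh $(c,r_0)$, and let $s$ be the output of {\sc Clip}$(c,r_0)$.
\STATE Select layer $k$ with probability $3w_k$. If no layer is selected, return $s$.
\STATE Toss a coin with bias $d_{s,k}/(3w_ka_s)$ by Lemma~\ref{lem:factory}. On tails, return $s$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:audit}
Let $|\Delta|\le D\le\infty$ and $\tau_k=\mE[(|X-c|-r_k)_+\mid F]$. Suppose that
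\begin{equation}\label{eq:frame}
\mE e^{-\tau_0}\ge\tfrac12
\qquad\text{and}\qquad
\mE\big[e^{\tau_0\wedge D}(1\wedge\tau_k)\big]\le\tfrac14w_k\quad\text{for all }k\ge0.
\end{equation}
Then Algorithm~\ref{alg:audit} stops almost surely and accepts with probability $S(\Delta)$. For all $n\ge1$,
\[
\mE[T\wedge n]\lesssim v+\kappa_0+\sum_{k\ge0}\big(\kappa_{k+1}\wedge nw_k\big).
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:audit}.\end{proof}

\section{ANALYSIS}

We now state the guarantees and their matching lower bounds. The lower bounds hold at every law that has a nontrivial decision and satisfies the moment condition with room to spare. Precisely, call $P$ \emph{$\rho$-interior} if
\[
|\Delta|\le1,\qquad 1\le\sigma<\infty,\qquad \mE|Z|^3\le\rho\sigma^3/64 .
\]

\subsection{THE OPTIMAL BATCH SIZE FOR A GIVEN ERROR}

\begin{theorem}\label{thm:approx}
Let $\rho\ge1$ and $0<\epsilon\le1/200$. There is a test with error $\epsilon$ on $\cR(\rho,\infty)$ such that, for every law in that class,
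\[
\mE T\lesssim\sigma^2+\rho^2\log(1/\epsilon)+\sqrt{\rho\sigma^3/\epsilon}.
\]
Every test with error $\epsilon$ on $\cR(\rho,\infty)$ satisfies the reverse inequality at every $\rho$-interior law.
\end{theorem}
\begin{proof}See Appendices~\ref{app:approx} and~\ref{app:lowR}.\end{proof}

The last term equals $(\sigma^2)^{3/4}(\rho^2/\epsilon^2)^{1/4}$. So the bound never exceeds the order $\sigma^2+\rho^2/\epsilon^2$ of~\cite{seita}, and it grows as $\epsilon^{-1/2}$ instead of $\epsilon^{-2}$. Our test takes $\rho$ as an input, whereas~\cite{seita} estimates the moments from the minibatch. The lower bound diverges as $\rho\to\infty$, so no test has a uniform guarantee over all laws with finite third moment.

\subsection{REMOVING THE ERROR}

\begin{theorem}\label{thm:exact}
Let $\rho\ge1$ and $16\vee\log\rho\le D<\infty$. There is an exact test on $\cR(\rho,D)$ such that, for every law in that class and every $n\ge1$,
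\begin{equation}\label{eq:main}
\mE[T\wedge n]\lesssim n\wedge\Big(\sigma^2+\rho^2D+(1+\sigma)(\rho n)^{1/3}\Big).
\end{equation}
Every exact test on $\cR(\rho,D)$ satisfies the reverse inequality at every $\rho$-interior law and every $n\ge1$.
\end{theorem}
\begin{proof}See Appendices~\ref{app:exact} and~\ref{app:lowR}.\end{proof}

Put $b=\sigma^2+\rho^2D$. Taking $n=tb$ in~\eqref{eq:main} and applying Markov's inequality gives
\[
\Pr(T>tb)\lesssim t^{-2/3}\qquad(t\ge1).
\]
Thus the typical batch size has the order found in~\cite{seita}, with $D$ in place of $\epsilon^{-2}$, and there is no error.

The heavy tail is unavoidable. If an exact test had $\mE T^{2/3}<\infty$ at an interior law, dominated convergence would give $\mE[T\wedge n]=o(n^{1/3})$, contrary to the theorem. Truncated means are nevertheless a complete measure of concave cost. Every nonnegative increasing concave function on $[0,\infty)$ is, for arguments at least 1, an increasing limit of positive combinations of the functions $t\wedge n$. So at interior laws our test minimizes the mean of every such function of $T$, up to a universal factor.

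\subsection{GENERAL MOMENT CONDITIONS}

Let $\Psi$ be a convex increasing bijection of $[0,\infty)$, and let $1\le D\le\infty$. Define
\[
\cO(\Psi,D)=\{P:\ \mE\Psi(|Z|)\le1,\ |\Delta|\le D\},
\qquad
\ell=\sup_{0<x<D}\frac{x}{\log(2+\Psi(x))}.
\]
Call $P$ \emph{$\Psi$-interior} if $|\Delta|\le1$ and $\mE\Psi(2|Z|)\le1$.

\begin{theorem}\label{thm:orlicz}
An exact test on $\cO(\Psi,D)$ exists if and only if $\Psi(x)/x\to\infty$ and $\ell<\infty$. In that case there is one such that, for every law in the class and every $n\ge1$,
\[
\mE[T\wedge n]\lesssim n\wedge\big(v+\ell+\Psi^{-1}(n)\big).
\]
Every exact test on $\cO(\Psi,D)$ satisfies the reverse inequality at every $\Psi$-interior law and every $n\ge1$.
\end{theorem}
\begin{proof}See Appendices~\ref{app:orlicz} and~\ref{app:lowO}.\end{proof}

In particular, the bound on $|\Delta|$ can be dropped exactly when $\Psi$ grows at least exponentially.

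\subsection{THE STATIONARY DISTRIBUTION}

\begin{corollary}
Suppose each proposal is decided by the test of Theorem~\ref{thm:exact} or~\ref{thm:orlicz}, with valid parameters that may depend on $(\theta,\theta')$. Then the chain is reversible for the posterior. Its spectral gap is at least half that of the full-data Metropolis chain with the same proposal.
\end{corollary}
\begin{proof}
The kernel is Barker's. Since $S(\Delta)\ge\frac12(1\wedge e^\Delta)$, its Dirichlet form is at least half the Metropolis one.
\end{proof}

The corresponding statement in~\cite{seita}, quoted from~\cite{austere}, assumes a uniform contraction rate $\eta$ and bounds the bias by $\epsilon/(1-\eta)$. Here the bias is zero and no contraction is assumed.

\section{EXAMPLES}

\subsection{COMMON TAIL CONDITIONS}

Table~\ref{tab} specializes Theorem~\ref{thm:orlicz}. In its last two rows $\ell\le2M$, so $\ell$ is absorbed by the final term.

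\begin{table}[ht]
\centering
\caption{Exact tests on $\cO(\Psi,D)$. Each cost is understood to be capped at $n$.}\label{tab}
\begin{tabular}{lll}
$\Psi(x)$ & \textbf{An exact test exists} & \textbf{Optimal order of} $\mE[T\wedge n]$\\\hline
$x/M$ & never & \\
$(x/M)^p$, $p>1$ & if and only if $D<\infty$ & $v+\ell+Mn^{1/p}$\\
$e^{x/M}-1$ & always & $v+M\log(1+n)$\\
$e^{x^2/M^2}-1$ & always & $v+M\sqrt{\log(1+n)}$
\end{tabular}
\end{table}

\subsection{LOGISTIC REGRESSION}

Let $\Sigma$ be the second moment matrix of the features, and suppose $M^2=N^2(\theta'-\theta)^\top\Sigma(\theta'-\theta)>0$. Each log likelihood is 1-Lipschitz in the linear predictor, so $\sigma\le M$ and $|\Delta|\le M+|\psi|$. Apply Theorem~\ref{thm:orlicz} with $\Psi(x)=(x/M)^2$ and $D=1+M+|\psi|$. The resulting test is exact, and the only information about the data that it needs in advance is $\Sigma$. With $b=1+M^2+|\psi|$, it satisfies $\Pr(T>tb)\lesssim t^{-1/2}$ for $t\ge1$.

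\section{CONCLUSIONS AND DISCUSSIONS}

The moment condition behind the minibatch Barker test, together with a bound on $|\Delta|$, is enough for an exact test. We have found the optimal cost of both exact and approximate tests up to universal constants.

On a finite dataset, likelihoods can be cached within a step. The exact test then evaluates at most $T\wedge N$ data points, so~\eqref{eq:main} with $n=N$ bounds the mean number evaluated. Our lower bounds concern independent sampling. They do not cover methods that choose which points to read or that share data between steps.

The constants in our proofs are large, and we report no experiments. Sharp constants and a tuned implementation remain open.

\appendix
\begin{center}{\Large Appendix}\end{center}

Appendix~A proves the lemmas, Appendix~B the upper bounds, and Appendix~C the lower bounds. We use Wald's identity in the following form. If the decision to call a subroutine does not depend on the fresh randomness of that call, then the mean total cost is the mean number of calls times the mean cost of one call. Since $t\mapsto t\wedge n$ is subadditive, the same product is an upper bound when costs are truncated at $n$.

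\section{PROOFS OF LEMMAS}

\subsection{PROOF OF LEMMA~\ref{lem:clip}}\label{app:clip}

Write $\bar\Delta=\Delta^{c,r}$ and condition on $m$. Let $Q$ be the law of $Y$. Then $|Y|\le R$ and $\mu:=\mE Y=\bar\Delta-m$. Put $u=\mE Y^2$.

Given $\lambda$ and $s$, the kept points form a Poisson process with intensity $(\lambda-sy/2)Q(dy)$. Let $\mE_0$ denote expectation for the Poisson process with intensity $\lambda Q$. Relative to the latter, the kept process has density
\[
f_s=e^{s\mu/2}\prod_j\Big(1-\frac{sY_j}{2\lambda}\Big).
\]
The return probability in the algorithm is therefore $1\wedge(e^{s\bar\Delta}f_{-s}/f_s)$. Its mean is
\[
\mE_0\big[f_s\wedge e^{s\bar\Delta}f_{-s}\big]=S(s\bar\Delta)\,G,
\qquad
G=\mE_0\Big[\frac{f_+}{S(\bar\Delta)}\wedge\frac{f_-}{S(-\bar\Delta)}\Big].
\]
So a round returns with probability $G/2$. Given that it returns, it accepts with probability $S(\bar\Delta)$.

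By Cauchy--Schwarz, the Poisson product formula and $\sqrt{1-z}\ge1-z$ on $[0,1]$,
\[
G\ge\mE_0[f_+\wedge f_-]\ge\tfrac12\Big(\mE_0\sqrt{f_+f_-}\Big)^2
=\tfrac12\exp\Big(2\lambda\,\mE\Big[\sqrt{1-Y^2/(4\lambda^2)}-1\Big]\Big)
\ge\tfrac12e^{-u/(2\lambda)}.
\]
The pilot average has mean $u$ and variance at most $Ru$. By Chebyshev's inequality, with probability at least $1/2$ it is at least $u-\sqrt{2Ru}\ge u/2-R$. On that event $\lambda\ge u/2$. Hence each round returns with probability at least $1/(8e)$.

A round reads $\lceil R\rceil+2(R+u)$ samples on average. Averaging over $m$ and using~\eqref{eq:v},
\[
\mE u\le\mE[(X-X')^2\wedge R^2]\le4\,\mE[Z^2\wedge R^2]\le4(R\vee v).
\]
The cost bound follows. \qed

\subsection{PROOF OF LEMMA~\ref{lem:scale}}\label{app:scale}

We may assume $\sigma>0$. The variable $V=(X-X')^2/(2\sigma^2)$ has $\mE V=1$, and Minkowski's inequality gives $\mE V^{3/2}\le2^{3/2}\rho\le3\rho$. Since $e^{-y}\le1-y+y^{3/2}$ for $y\ge0$, we have $\mE e^{-aV}\le\exp(-a+3\rho a^{3/2})$ for $a>0$. By Chernoff's bound, an average of $J$ copies of $V$ falls below $1/2$ with probability at most $\exp(J(-a/2+3\rho a^{3/2}))$. At $a=1/(81\rho^2)$ this equals $\exp(-J/(486\rho^2))$. \qed

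\subsection{PROOF OF LEMMA~\ref{lem:factory}}\label{app:factory}

We use Theorem 1 of~\cite{huber} with slack $1/2$. It states that, for known $A>1$ and any unknown $p\in[0,1/(2A)]$, an $Ap$-coin can be tossed with at most $19A$ tosses of a $p$-coin on average.

First, this gives a coin with bias $d'=d/(3w)\le a/3$, at a mean cost of at most $19/(3w)$ tosses of the $d$-coin.

Next, repeatedly choose the $a$-coin or the $d'$-coin uniformly and toss it, until heads appears. The $d'$-coin wins with probability $z=d'/(a+d')\le1/4$. Each coin is tossed at most $1/a$ times on average. Huber's theorem turns at most 38 such $z$-coins, on average, into a $2z$-coin.

Finally, draw $j\ge1$ with probability $2^{-j}$, and report heads if $j$ tosses of the $2z$-coin all give heads. The bias is $\sum_{j\ge1}z^j=d'/a$. Since $j$ has mean 2, the stated counts follow. \qed

\subsection{PROOF OF LEMMA~\ref{lem:audit}}\label{app:audit}

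\emph{Exactness.} We have $|\Delta^{c,r_0}-\Delta|\le\tau_0$. The function $\log S$ is 1-Lipschitz, and $S(s\Delta)\ge e^{-D}/2$. Hence
\[
e^{-\tau_0}\le\frac{S(s\Delta^{c,r_0})}{S(s\Delta)}\le2e^{\tau_0\wedge D}.
\]
Given $F$, the variables $B$ and $K_s$ are independent, and $\Pr(K_s=k\mid F)\le1\wedge\tau_k$. So~\eqref{eq:frame} gives
\[
a_s\ge\tfrac12S(s\Delta),\qquad
d_{s,k}\le\tfrac12w_kS(s\Delta)\le w_ka_s,\qquad
\Pr(K_s=k)\le w_k .
\]
Thus Lemma~\ref{lem:factory} applies, and each pass of the loop ends almost surely. A pass returns $s$ with probability
\[
a_s\Big(1-\sum_k3w_k\,\frac{d_{s,k}}{3w_ka_s}\Big)=a_s-\sum_kd_{s,k}\ge\tfrac34a_s .
\]
The mean number of passes is at most $4/3$. By~\eqref{eq:odds}, the output is $+1$ with probability $S(\Delta)$.

\emph{Cost.} Put $A=\kappa_0+v$. By Lemma~\ref{lem:clip}, the first line of a pass has mean cost $\lesssim A$, and so does a toss of the $a_s$-coin.

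A toss of the $d_{s,k}$-coin spends at most $\kappa_{k+1}$ on average on the frame and the layers. It calls {\sc Clip} only when $K_s=k$, which adds $\lesssim\mE r_0+vw_k$. Its mean cost is therefore $\lesssim\kappa_{k+1}+vw_k$.

By Lemma~\ref{lem:factory}, the audit with sign $s$ and layer $k$ has mean cost $\lesssim(A+\kappa_{k+1}/w_k)/a_s$. It occurs with probability $3w_ka_s$. So the truncated mean cost of a pass is
\[
\lesssim A+\sum_{s,k}w_ka_s\Big(n\wedge\frac{A+\kappa_{k+1}/w_k}{a_s}\Big)
\lesssim A+\sum_k(nw_k\wedge\kappa_{k+1}).
\]
Wald's identity completes the proof. \qed

\section{PROOFS OF THE UPPER BOUNDS}

Let $c$ be the median of $2j-1$ samples. If $|c-\Delta|>y$, then at least $j$ of the samples have $|Z|>y$. Hence
\begin{equation}\label{eq:median}
\Pr(|c-\Delta|>y)\le\big(4\Pr(|Z|>y)\big)^j .
\end{equation}

\subsection{UPPER BOUND IN THEOREM~\ref{thm:approx}}\label{app:approx}

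Take $J=\lceil500\rho^2\log(2/\epsilon)\rceil$ and $r=1+2\sqrt{\rho\hat\sigma_J^3/\epsilon}$. Let $c$ be one fresh sample, and run {\sc Clip}$(c,r)$.

By Lemma~\ref{lem:scale}, the event $\hat\sigma_J<\sigma$ has probability at most $\epsilon/2$. Condition on a value $\hat\sigma_J\ge\sigma$. Since $S$ is $\frac14$-Lipschitz, the error averaged over $c$ is at most
\[
\tfrac14\,\mE(|X-X'|-r)_+\le\tfrac12\,\mE(|Z|-r/2)_+\le\frac{\rho\sigma^3}{2(r/2)^2}\le\frac\epsilon2 .
\]
The mean cost is $\lesssim J+\mE r+v$. Jensen's inequality gives $\mE\hat\sigma_J^{3/2}\le(2\sigma^2)^{3/4}$, and the bound follows. \qed

\subsection{UPPER BOUND IN THEOREM~\ref{thm:exact}}\label{app:exact}

Put
\[
L=\rho^2D,\qquad u=1+\sigma^2,\qquad \hat u_J=1+\hat\sigma_J^2,\qquad H(z)=\rho^{1/2}z^{3/4}.
\]
Then $\mE|Z|^3\le H(u)^2$, $1\le H(u)\le\rho^2+u$, and $\mE H(\hat u_J)\le2H(u)$.

\emph{The frame.} Fix $\eta_0\in(0,1/100]$ for now, and let $\eta_k=4^{-k}\eta_0$. Let $c$ be the median of $2j-1$ samples, where $j=\lceil D\rceil+1$. With $r_{-1}=0$, set
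\[
J_k=\big\lceil500\rho^2\big(D+\log(2/\eta_k)\big)\big\rceil,\qquad
r_k=r_{k-1}+\frac{4H(\hat u_{J_k})}{\sqrt{\eta_k}},\qquad
w_k=9\eta_k .
\]
The estimates $\hat u_{J_k}$ use initial segments of a single sequence of sample pairs. Note that $\sum_kw_k\le0.12$.

\emph{Exactness.} Let $y_k=2H(u)/\sqrt{\eta_k}\ge1$. Then
\[
\Pr(|Z|>y_k)\le\mE[|Z|;\,|Z|>y_k]\le H(u)^2/y_k^2=\eta_k/4 .
\]
By~\eqref{eq:median}, $\Pr(|c-\Delta|>y_k)\le\eta_k^j\le\frac12\eta_ke^{-D}$. By Lemma~\ref{lem:scale}, $\Pr(r_k<2y_k)\le\frac12\eta_ke^{-D}$. Outside these two events, $\tau_k\le\mE(|Z|-y_k)_+\le\eta_k$. Thus
\[
\Pr(\tau_k>\eta_k)\le\eta_ke^{-D}.
\]
It follows that $\mE e^{-\tau_0}\ge e^{-\eta_0}(1-\eta_0)\ge1/2$ and $\mE e^{\tau_0\wedge D}\le e^{\eta_0}+\eta_0\le1.03$. Therefore
\[
\mE\big[e^{\tau_0\wedge D}(1\wedge\tau_k)\big]\le1.03\,\eta_k+e^D\Pr(\tau_k>\eta_k)\le w_k/4 .
\]
By Lemma~\ref{lem:audit}, the test is exact for every choice of $\eta_0$.

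\emph{Cost for fixed $\eta_0$.} Summing a geometric series gives $\mE r_k\le8y_k$. Also $2/\eta_k\le y_k^2$, and
\[
\rho^2\log y_k\le\rho^2\log\rho^2+y_k\le2L+y_k
\]
because $D\ge\log\rho$. Hence $\kappa_k\lesssim L+y_k$.

Now $y_k=2^ky_0$ and $w_k=36H(u)^2/y_k^2$. At most $\sum_kL/y_k=2L/y_0$ indices have $y_k<L$, and each contributes $\lesssim L$ to the sum in Lemma~\ref{lem:audit}. The other indices contribute
\[
\lesssim\sum_k\Big(y_k\wedge\frac{nH(u)^2}{y_k^2}\Big)\lesssim\big(nH(u)^2\big)^{1/3}=\sqrt u\,(\rho n)^{1/3},
\]
since the terms decay geometrically on both sides of $y_k=(nH(u)^2)^{1/3}$. As $v\le u$, we obtain
\begin{equation}\label{eq:fixedeta}
\mE[T\wedge n]\lesssim u+L+y_0+L^2/y_0+\sqrt u\,(\rho n)^{1/3}.
\end{equation}

\emph{Choice of $\eta_0$.} Before running the test, draw one independent estimate $\hat u=\hat u_J$ with $J=\lceil1500L\rceil$, and set
\[
\eta_0^{-1/2}=10+L/H(\hat u).
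\]
This value is used for all frames. Exactness and~\eqref{eq:fixedeta} then hold conditionally on $\hat u$, with
\[
y_0=20H(u)+2L(u/\hat u)^{3/4}.
\]
By Lemma~\ref{lem:scale}, $\Pr(\hat u<u)\le e^{-3D}\le1/L$. Since $\hat u\ge1$, it follows that $\mE(u/\hat u)^{3/4}\le1+u/L$, and so $\mE y_0\lesssim u+L$. Also $\mE[L^2/y_0]\le\frac12L\,\mE(\hat u/u)^{3/4}\le L$.

Average~\eqref{eq:fixedeta} over $\hat u$ and add the $2J$ pilot samples. Together with $T\wedge n\le n$, this gives~\eqref{eq:main}. \qed

\subsection{UPPER BOUND IN THEOREM~\ref{thm:orlicz}}\label{app:orlicz}

Assume $\Psi(x)/x\to\infty$ and $\ell<\infty$. The function $g(x)=x/\Psi(x)$ is continuous and nonincreasing, and tends to zero. For laws in the class,
\[
\Pr(|Z|>x)\le1/\Psi(x),\qquad \mE[|Z|;\,|Z|>x]\le g(x).
\]

\emph{The frame.} Define
\[
x_0=\min\{x\ge1+\ell:\ g(x)\le\tfrac1{200}\},\qquad
x_{k+1}=\min\{x\ge2x_k:\ g(x)\le\tfrac12g(x_k)\}.
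\]
Take $r_k=2x_k$ and $w_k=16g(x_k)$, so that $\sum_kw_k\le0.16$. Let $c$ be the median of $2j-1$ samples, where $j=\lceil4\ell\rceil+2$.

\emph{Exactness.} Put $\xi=|c-\Delta|$ and $U=2+\Psi(\xi)$. The definition of $\ell$ gives $e^{\xi\wedge D}\le U^\ell$. For $x\ge x_0$ we have $\Psi(x)\ge200$, and so $4/\Psi(x)\le(2+\Psi(x))^{-1/2}$. By~\eqref{eq:median}, $\Pr(U>z)\le z^{-2\ell-1}$ for all $z\ge2+\Psi(x_0)$. Thus for $x\ge x_0$ and $y=2+\Psi(x)$,
\begin{equation}\label{eq:xi}
\mE[e^{\xi\wedge D};\,\xi>x]\le y^\ell\Pr(U>y)+\int_y^\infty\ell z^{\ell-1}\Pr(U>z)\,dz\le\frac2y\le2g(x).
\end{equation}

We have $\tau_k\le g(x_k)+(\xi-x_k)_+$. Let $W=1$ if $\xi\le x_0$, and $W=e^{\xi\wedge D}$ otherwise. Then
\[
e^{\tau_0\wedge D}\le e^{g(x_0)}W,\qquad 1\wedge\tau_k\le g(x_k)+\mathbf 1\{\xi>x_k\}.
\]
By~\eqref{eq:xi},
\[
\mE\big[e^{\tau_0\wedge D}(1\wedge\tau_k)\big]\le e^{g(x_0)}\big((1+2g(x_0))g(x_k)+2g(x_k)\big)\le4g(x_k)=w_k/4 .
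\]
Also $\mE e^{-\tau_0}\ge e^{-g(x_0)}(1-2g(x_0))\ge1/2$. So Lemma~\ref{lem:audit} applies.

\emph{Cost.} Here $\kappa_k\lesssim x_k$. Put $R=\Psi^{-1}(n)$, so that $ng(R)=R$. In the sum $\sum_k(x_{k+1}\wedge ng(x_k))$, the terms with $x_{k+1}\le2R$ total at most $4R$.

Let $k$ be the first index with $x_{k+1}>2R$. We claim that $g(x_k)\le2g(R)$. This is clear if $x_k\ge R$. Otherwise $2x_k<2R<x_{k+1}$, and minimality of $x_{k+1}$ gives $g(x_k)/2<g(2R)\le g(R)$. The remaining terms therefore total at most $4ng(R)=4R$.

Thus $\mE[T\wedge n]\lesssim v+x_0+R$, which suffices if $x_0\le(1+\ell)\vee R$. In the other case $g(R)\ge g(x_0)=1/200$, so $\mE[T\wedge n]\le n\le200R$. \qed

\section{PROOFS OF THE LOWER BOUNDS}

\subsection{TWO LOCAL PERTURBATIONS}

Part (a) below is a standard two-point comparison. Part (b) is the rare-outlier argument of~\cite{bahadur,jacob} and~\cite[Proposition 4.1]{chen}, applied at a prescribed law and to truncated costs.

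\begin{lemma}\label{lem:local}
Let $P$ be $\Psi$-interior, and let $\mathcal N$ be the set of laws $P'\in\cO(\Psi,1)$ with $P'\ge P/2$. If a test has error $\epsilon\in[0,1/200]$ on $\mathcal N$, then under $P$:
\begin{enumerate}
\item[(a)] $\Pr(T>v/100)\ge1/100$;
\item[(b)] $\mE[T\wedge\gamma^{-1}]\ge x/6-2\epsilon/\gamma$, whenever $x>0$ and $0<\gamma\le\frac12\wedge\frac1x\wedge\frac1{4\Psi(x)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
By negating $X$ and swapping the decisions, we may assume $\Delta\le0$. Note that $P\in\mathcal N$, and that $S'\ge1/6$ on $[-1,1]$. Convexity gives
\begin{equation}\label{eq:shift}
\mE\Psi(|Z|+\eta)\le\tfrac12+\tfrac12\Psi(2\eta)\qquad(\eta\ge0).
\end{equation}

(a) The claim is trivial if $v=1$, so let $v>1$. Let $\phi$ be the projection of $Z$ onto $[-v,v]$. By the definition of $v$, we have $\mE\phi^2\le\mE[Z\phi]=v$ and $\mE|Z|\ge1$. Jensen's inequality then gives $\Psi(2)\le1$, and so $\Psi(1/2)\le1/4$.

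Set $h=(\phi-\mE\phi)/(4v)$ and $dP'=(1+h)\,dP$. Then $|h|\le1/2$, and $P'$ has mean $\Delta+1/4$. By~\eqref{eq:shift}, its centered $\Psi$-moment is at most $\frac32\cdot\frac58<1$. So $P'\in\mathcal N$.

Next, ${\rm KL}(P'\|P)\le\mE h^2\le1/(16v)$. By Pinsker's inequality, the laws of the first $\lfloor v/100\rfloor$ samples under $P$ and $P'$ are within $0.018$ in total variation. Hence
\[
\tfrac1{24}-2\epsilon\le{\Pr}_P(\text{reject})-{\Pr}_{P'}(\text{reject})\le{\Pr}_P(T>v/100)+0.018,
\]
which proves (a).

(b) Let $P'=(1-\gamma)P+\gamma\delta_{\Delta+x}$. Its mean $\Delta+\gamma x$ lies in $[-1,1]$. By~\eqref{eq:shift} and $\Psi(2\gamma x)\le2\gamma\Psi(x)$, its centered $\Psi$-moment is at most $\frac12+2\gamma\Psi(x)\le1$. So $P'\in\mathcal N$.

Couple the two input streams by replacing each $P$-sample with $\Delta+x$, independently with probability $\gamma$. The decisions then differ with probability at most $\mE[1\wedge\gamma T]$. The acceptance probabilities differ by at least $\gamma x/6-2\epsilon$. Dividing by $\gamma$ proves (b).
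\end{proof}

For an exact test and $n\ge1$, take $\gamma=1/(4n)$ and $x=n\wedge\Psi^{-1}(n)$ in (b). Since $T\wedge4n\le4(T\wedge n)$, parts (a) and (b) together give
\begin{equation}\label{eq:lowlocal}
\mE[T\wedge n]\gtrsim n\wedge\big(v+\Psi^{-1}(n)\big).
\end{equation}

\subsection{LOWER BOUNDS IN THEOREMS~\ref{thm:approx} AND~\ref{thm:exact}}\label{app:lowR}

Let $P$ be $\rho$-interior. Since $\mE|Z|^3\ge\sigma^3$, we have $\rho\ge64$.

\emph{Local terms.} Put $M^3=\rho\sigma^3/8$ and $\Psi(x)=(x/M)^3$. Then $P$ is $\Psi$-interior. Every $P'\in\mathcal N$ has variance at least $\sigma^2/2$ and centered third absolute moment at most $M^3$. So $\mathcal N\subset\cR(\rho,1)$, and Lemma~\ref{lem:local} applies.

For Theorem~\ref{thm:exact}, inequality~\eqref{eq:lowlocal} gives the terms $v$ and $\sigma(\rho n)^{1/3}$. For Theorem~\ref{thm:approx}, part (a) gives $\mE T\gtrsim v$. In part (b), take $x=\sqrt{M^3/(96\epsilon)}\ge1$ and $\gamma=24\epsilon/x$. These values are admissible, and they give $\mE T\ge x/12\gtrsim\sqrt{\rho\sigma^3/\epsilon}$.

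\emph{The $\rho^2$ terms.} Let $\gamma=729/\rho^2<1/2$. For $x>0$, let $P_x=(1-\gamma)P+\gamma\delta_{\Delta-x}$. Its centered variable is $Z'=(1-I)Z-x(I-\gamma)$, where $I$ is an independent Bernoulli$(\gamma)$ variable. Hence
\[
\|Z'\|_2^2=(1-\gamma)(\sigma^2+\gamma x^2),\qquad \|Z'\|_3\le\|Z\|_3+\gamma^{1/3}x,
\]
and
\[
\frac{\|Z'\|_3}{\|Z'\|_2}\le\sqrt2\Big(\frac{\rho^{1/3}}4+\gamma^{-1/6}\Big)=\frac{7\sqrt2}{12}\rho^{1/3}\le\rho^{1/3}.
\]
So $P_x\in\cR(\rho,\infty)$ for every $x$. Its mean is $\Delta-\gamma x$, and $P_x\ge e^{-2\gamma}P$. If the test has error $\epsilon$ at $P_x$, then~\eqref{eq:dom} gives
\[
{\Pr}_P(\text{accept},\,T\le m)\le e^{2\gamma m}\big(e^{1-\gamma x}+\epsilon\big).
\]

For Theorem~\ref{thm:approx}, take $m=\log(1/\epsilon)/(4\gamma)$ and let $x\to\infty$. The right side tends to $\sqrt\epsilon<0.08$. For Theorem~\ref{thm:exact}, take $\gamma x=D/2$, so that $P_x\in\cR(\rho,D)$, and take $m=D/(8\gamma)$. The right side is then $e^{1-D/4}<0.08$.

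In both cases ${\Pr}_P(\text{accept})\ge S(-1)-\epsilon>0.26$, so ${\Pr}_P(T>m)\ge1/6$. This gives the terms $\rho^2\log(1/\epsilon)$ and $\rho^2D$.

\emph{From $v$ to $\sigma^2$.} Put $r=\sigma^2/4$. If $v\le r$, then~\eqref{eq:v} gives
\[
r\ge\mE[Z^2;\,|Z|\le r]\ge\sigma^2-\rho\sigma^3/r=\sigma^2-4\rho\sigma,
\]
so $\sigma\le6\rho$. In every case, therefore, $\sigma^2\le4v+36\rho^2$. Combining the bounds and using $\sigma\ge1$ proves both theorems. \qed

\subsection{NECESSITY AND LOWER BOUND IN THEOREM~\ref{thm:orlicz}}\label{app:lowO}

Consider an exact test on $\cO(\Psi,D)$ and a $\Psi$-interior law $P$. Such laws exist, for example $\delta_0$. For $32\le x<D$, put
\[
\gamma=\frac1{2+\Psi(x)},\qquad P'=\gamma P+(1-\gamma)\delta_{\Delta-x/2}.
\]
The mean of $P'$ is $\Delta-(1-\gamma)x/2$, which lies in $[-x,\,1-x/4]$. By~\eqref{eq:shift}, its centered $\Psi$-moment is at most
\[
\gamma\big(\tfrac12+\tfrac12\Psi(x)\big)+\Psi(\gamma x/2)\le\gamma\big(\tfrac12+\Psi(x)\big)\le1 .
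\]
So $P'\in\cO(\Psi,D)$. With $m=x/(8\log(2+\Psi(x)))$, inequality~\eqref{eq:dom} gives
\[
{\Pr}_P(\text{accept},\,T\le m)\le\gamma^{-m}e^{1-x/4}=e^{1-x/8}<0.08 .
\]
As before, it follows that ${\Pr}_P(T>m)\ge1/6$.

Values $x<32$ contribute at most $47$ to the supremum that defines $\ell$. If $\ell=\infty$, then $m$ can be made arbitrarily large, which contradicts $T<\infty$. So $\ell<\infty$, and since $T\ge1$ we get $\mE[T\wedge n]\gtrsim n\wedge\ell$. Together with~\eqref{eq:lowlocal}, this is the claimed lower bound.

Finally, $T<\infty$ implies $\mE[T\wedge n]=o(n)$. By~\eqref{eq:lowlocal}, $\Psi^{-1}(n)=o(n)$, that is, $\Psi(x)/x\to\infty$. \qed

\end{document}
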